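# A cube-root law for the number of random seeds needed in debiased machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual remedy for seed dependence in debiased machine learning is to refit under many seeds and average. We determine how many fits are needed when only the average over all seeds is assumed accurate. With $N$ fits of an arbitrary bounded algorithm, the minimax error due to seeds is of order $N^{-3/2}$. Under standard rate conditions on the infinite ensemble, efficient estimation from $n$ observations can therefore be guaranteed if and only if $N/n^{1/3}\to\infty$, whereas averaging predictions can require order $n^{1/2}$ fits. The optimal procedure regresses residuals on differences between seeds. The same rate holds for the average treatment effect and for the mean of every smooth nonlinear function of a regression.

## 1. Introduction

Estimators built on machine learning can change when the random seed changes (Naimi et al., 2024; Schader et al., 2024). To illustrate, consider an analyst who adjusts for confounding with randomized trees or neural networks. Each fit is noisy, and only the average over all seeds is believed to be accurate. The analysis plan must say how many fits to run and how to combine them. With too few, the conclusion reflects the seeds as well as the data.

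Existing answers take averaging for granted. Chernozhukov et al. (2018) and Schader et al. (2024) aggregate final estimates, and Ritzwoller & Romano (2023) give a stopping rule for doing so. Chen et al. (2022) and Williams & Schuler (2026) average nuisance predictions. Williams & Schuler ask how many seeds are enough, and prove that order $\epsilon^{-2}\log(n/\delta)$ bags make two runs agree within $\epsilon$ with probability $1-\delta$. When $\epsilon$ is a fraction of a standard error, this is order $n\log n$. For an accurate ensemble, the usual product bound on the remainder lowers the requirement to about $n^{1/2}$.

That bound looks hard to improve. It is minimax when only the norms of the nuisance errors are known (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). Second-order corrections (Robins et al., 2008; Chernozhukov & Shi, 2026a,b; Escanciano & Terschuur, 2026) and adversarial calibration (Gu, 2026) replace those norms by distances to a working class. For a class built from the fits, however, the distances need not be of smaller order.

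In this paper we show that seed noise can nevertheless be removed much faster. Our contributions are as follows:

1. we introduce a tuning-free estimator that adjusts for differences between seeds and reduces the seed error from $N^{-1}$ to $N^{-3/2}$,
2. we prove a matching lower bound over all procedures, including those that choose their bags, splits and seeds adaptively, and
3. we deduce that $n^{1/3}$ fits is the threshold for efficient estimation, and that above it the reported estimate can be made identical across seeds with high probability.

## 2. Defining the cost of random seed stability

We observe $2n$ independent copies of $(X,A,Y)\sim P$, with $A\in\{0,1\}$ and $Y\in[0,1]$. Let $\pi(x)=\mathrm{pr}(A=1\mid X=x)$ and $\mu(x,a)=E(Y\mid X=x,A=a)$. Assume $\kappa\le\pi\le1-\kappa$ for a known $\kappa\in(0,1/4]$. Write $Ph$ for the mean of $h$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. With $mh(x)=h(x,1)-h(x,0)$, the average treatment effect is $\psi=P(m\mu)$.

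Let $\Lambda(a,t)=a/t-(1-a)/(1-t)$ for $t\in[\kappa,1-\kappa]$, extended to $[0,1]$ by its second-order Taylor polynomials at the endpoints. We abbreviate $\Lambda\{a,\pi(x)\}$ to $\Lambda(\pi)$, write $\Lambda'$ for the derivative in $t$, and put $\alpha=\Lambda(\pi)$. The augmented inverse probability weighted (AIPW) score is
$$\phi(\alpha,\mu)=m\mu+\alpha(Y-\mu).$$
Half of the observations form a training set $\mathcal D$, and $P_n$ averages over the other half. The oracle estimator is $\psi_n^*=P_n\phi(\alpha,\mu)$. Its full-sample version $\psi^*_{2n}$ is efficient and involves no seed.

A regression algorithm $\mathfrak F$ takes a dataset and a seed from a finite set $\mathcal S$, and returns a pair of functions with values in $[0,1]$. One such call is a *fit*. The seed governs all randomness, including the choice of a bag. Let $(\pi_s,\mu_s)=\mathfrak F(\mathcal D,s)$, and let $(\pi^\infty,\mu^\infty)$ be the average over $s\in\mathcal S$. We describe the algorithm by four numbers in $[0,1]$:
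$$\|\pi^\infty-\pi\|\le b_1,\quad \|\mu^\infty-\mu\|\le b_2,\quad \max_s\|\pi_s-\pi^\infty\|\le\nu_1,\quad \max_s\|\mu_s-\mu^\infty\|\le\nu_2. \tag{1}$$
Taking $\nu_1=\nu_2=1$ places no restriction on single fits, which may be inconsistent.

Following Williams & Schuler (2026), an estimator is random seed $(\epsilon,\delta)$-stable on a dataset if two independent runs differ by $\epsilon$ or more with probability at most $\delta$. Stability alone costs nothing, since a constant is stable. On the other hand, an estimator within $o_p(n^{-1/2})$ of $\psi_{2n}^*$ is efficient and, on most datasets, stable to any fixed fraction of a standard error. We therefore count the fits needed for accuracy.

**Definition 1.** A *procedure with budget $N$* sees the data and makes at most $N$ fits, on any datasets and seeds, chosen adaptively or at random. It sees each fitted function in full, and its other computation is unrestricted. Let $\mathcal M$ contain all pairs $(P,\mathfrak F)$, on any covariate space and seed set, for which (1) holds with probability at least $0.99$ over $\mathcal D$. The *minimax error* $\epsilon^*(n,N)$ is the infimum of those $\epsilon$ for which some procedure with budget $N$ has $\mathrm{pr}(|\hat\psi-\psi|>\epsilon)\le0.1$ throughout $\mathcal M$.

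An average of $V$ fits has error of order at most $e_l=b_l+\nu_lV^{-1/2}$. The benchmark is thus the product bound
$$e_1e_2=b_1b_2+\frac{b_1\nu_2+b_2\nu_1}{V^{1/2}}+\frac{\nu_1\nu_2}{V}. \tag{2}$$

## 3. Adjusting for random seeds

Call the difference between two fits a *seed contrast*. To see why contrasts help, suppose that the seed noise is spread evenly over $r$ directions. The inner product of two independent averages of this noise then has order $1/(Vr^{1/2})$, which is small if $r$ is large. If $r$ is small, a few contrasts reveal the directions, and the held-out data can correct the error along them. The worst case is $r\approx V$, which suggests the rate $V^{-3/2}$.

### 3.1. Seed contrasts control the remainder

The next lemma makes this precise with no condition on the spectrum of the noise. We write $f\otimes f$ for the operator $h\mapsto\langle f,h\rangle f$.

**Lemma 1.** *Take $3V$ independent copies of a bounded, mean-zero random element of a Hilbert space. Let $\bar\xi$ be the average of $V$ of them, and let $d_1,\dots,d_V$ be differences of disjoint pairs of the rest. Fix $\tau>0$ and a bounded positive semidefinite operator $B$, and put*
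$$f_j=\frac{d_j}{(\|d_j\|^2+\tau^2)^{1/2}},\qquad Q=\Big(I+B+\sum_{j=1}^Vf_j\otimes f_j\Big)^{-1}.$$
*Then for every fixed $h$ and every $R\ge0$,*
$$E\langle h,Q\bar\xi\rangle^2\le\frac{\|h\|^2}{2V}\Big\{\frac{R^2+\tau^2}{V}+E(\|d_1\|^2-R^2)_+\Big\}.$$

The operator $Q$ returns the residual from a ridge regression on the contrasts. The residual $Q\bar\xi$ may still have norm of order $V^{-1/2}$, but in each fixed direction it has order $V^{-1}$. The proof uses an exchangeability argument from the analysis of ridge regression (Mourtada & Rosasco, 2022).

The *seed-adjusted estimator* uses $7V$ fits on $\mathcal D$, with independent uniform seeds.

1. Average three separate batches of $V$ fits to obtain $\bar\mu$, $\bar\pi$ and a second propensity estimate $\pi^\circ$.
2. From fresh pairs of seeds, form $V$ contrasts $\Lambda'(\pi^\circ)(\pi_s-\pi_{s'})$ and $V$ contrasts $\mu_s-\mu_{s'}$. Collect them in $F=(F_1,\dots,F_{2V})^{\mathrm T}$.
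3. With $\tau=Vn^{-1/2}$, compute
$$\hat\beta=\arg\min_\beta\ P_n(Y-\bar\mu-\beta^{\mathrm T}F)^2+\sum_{j=1}^{2V}(P_nF_j^2+\tau^2)\beta_j^2.$$
4. With $\bar\alpha=\Lambda(\bar\pi)$, return $\hat\psi=P_n\phi(\bar\alpha,\bar\mu+\hat\beta^{\mathrm T}F)$.

In form, this is a regularized second-order correction (Robins et al., 2008), written as a regression update as in Chernozhukov & Shi (2026a). Using several fitted models as regressors goes back to multiply robust estimation (Han & Wang, 2013). Removing the leading directions and averaging over the rest is the idea behind Hutch++ for trace estimation (Meyer et al., 2021). What is new here is the use of independent seed contrasts as the basis, and the cancellation that they produce.

**Theorem 1.** *Fix a training set for which (1) holds, and define*
$$\Delta(V)=b_1b_2+\frac{b_1\nu_2+b_2\nu_1}{V}+\frac{\nu_1\nu_2}{V^{3/2}}.$$
*For each $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$ and $\kappa$, such that for all $n,V\ge1$, with probability at least $1-\gamma$,*
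$$|\hat\psi-\psi_n^*|\le Cr_n,\qquad r_n=\Delta(V)+\frac{e_1+e_2}{n^{1/2}}+\frac Vn.$$

Both seed terms in (2) are divided by a further $V^{1/2}$. The estimator needs no knowledge of the quantities in (1).

### 3.2. No procedure does better

**Theorem 2.** *For all $n\ge1$, $N\ge7$ and $b_1,b_2,\nu_1,\nu_2\in[0,1]$,*
$$\epsilon^*(n,N)\asymp n^{-1/2}+b_1b_2+\frac{b_1\nu_2+b_2\nu_1}{N}+\frac{\nu_1\nu_2}{N^{3/2}},$$
*where the implied constants depend only on $\kappa$.*

The first two terms form the known structure-agnostic rate. The last two are the cost of a finite ensemble. For a tolerance $\epsilon$ above a constant multiple of $n^{-1/2}+b_1b_2$, the necessary and sufficient number of fits has order
$$1+\frac{b_1\nu_2+b_2\nu_1}{\epsilon}+\Big(\frac{\nu_1\nu_2}{\epsilon}\Big)^{2/3}.$$
The lower bound covers repeated cross-fitting, cross-bagging, stacking and refitting on residuals, since Definition 1 allows them all.

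## 4. Implications for debiased machine learning

To cross-fit the seed-adjusted estimator, halve the data at random, apply it in both directions, and average. This takes $14V$ fits.

**Corollary 1.** *Let $\nu_1=\nu_2=1$, $b_1b_2=o(n^{-1/2})$ and $b_1+b_2=O(n^{-1/6})$. Consider all sequences $(P,\mathfrak F)$ for which (1) holds with probability tending to one. There are procedures with budgets $N_n$ satisfying*
$$\hat\psi=\psi_{2n}^*+o_p(n^{-1/2}) \tag{3}$$
*along every such sequence if and only if $N_n/n^{1/3}\to\infty$. In that case the cross-fitted estimator with $V=\lfloor\min(N_n/14,n^{2/5})\rfloor$ satisfies (3), and the sample variance of $\phi(\bar\alpha,\bar\mu)$ is consistent for $\mathrm{var}\,\phi(\alpha,\mu)$. If $N_n=o(n^{1/3})$, no procedure is root-$n$ consistent along every such sequence.*

The conditions hold whenever the infinite ensemble meets the usual requirement $b_1,b_2=o(n^{-1/4})$. The finite ensemble need not meet it. Near the threshold, every function of the fitted values can be at distance about $n^{-1/6}$ from the true nuisances, as shown at the end of the Appendix.

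The leading term in (3) depends on neither the seeds nor the split, so both sources of seed dependence are controlled. Rounding turns this into exact agreement. Impagliazzo et al. (2022) round to a grid with a shared random offset. Here the sampling variation of $\psi_{2n}^*$ plays the role of the offset.

**Corollary 2.** *In Corollary 1, let $N_n/n^{1/3}\to\infty$ and let $\mathrm{var}\,\phi(\alpha,\mu)$ be bounded away from zero. Choose $h_n$ with $r_n=o(h_n)$ and $h_n=o(n^{-1/2})$, and an odd $L\ge8\log(2/\delta)$. Let $\check\psi$ be the median of $L$ independent runs of the cross-fitted estimator, rounded to the nearest multiple of $h_n$. Then $\check\psi$ satisfies (3). On a set of datasets whose probability tends to one, and which does not depend on $\delta$, it takes a single value with probability at least $1-\delta/2$ over the seeds and splits.*

On those datasets $\check\psi$ is $(\epsilon,\delta)$-stable for every $\epsilon>0$ at once. An analyst who reruns it $M$ times sees more than one answer with probability at most $M\delta/2$. The cost is just over $n^{1/3}\log(1/\delta)$ fits. We do not claim that the dependence on $\delta$ is optimal. Unlike the bound of Williams & Schuler (2026), this guarantee uses random sampling and the accuracy of the infinite ensemble.

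The exponent is not special to the treatment effect. Suppose now that we observe $(X,Y)$ with $Y\in[0,1]^p$. Let $\eta(x)=E(Y\mid X=x)$ and $\psi=E\,g\{\eta(X)\}$. The algorithm returns $\eta_s$ with values in $[0,1]^p$, and (1) is replaced by $\|\eta^\infty-\eta\|\le b$ and $\max_s\|\eta_s-\eta^\infty\|\le\nu$, with $b,\nu\le p^{1/2}$. The oracle is $\psi_n^*=P_n\{g(\eta)+\nabla g(\eta)^{\mathrm T}(Y-\eta)\}$.

**Theorem 3.** *Let $g$ be three times continuously differentiable on $[0,1]^p$. For a training set satisfying these bounds, an estimator using $7V$ fits has, with probability at least $1-\gamma$,*
$$|\hat\psi-\psi_n^*|\le C_{g,p,\gamma}\Big(b^2+\frac{\nu^2}{V^{3/2}}+\frac{b+\nu V^{-1/2}}{n^{1/2}}+\frac Vn\Big).$$
*If $g$ is not affine and $N\ge7$, then $\epsilon^*(n,N)\asymp n^{-1/2}+b^2+\nu^2N^{-3/2}$, with constants depending only on $g$ and $p$.*

An affine $g$ needs no fits at all. Every other smooth $g$ has the cube-root threshold when $\nu$ is of order one and $b=o(n^{-1/4})$.

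## 5. Comparison with averaging

The term $1/V$ in (2) is attained. Let $A$ and $Y$ be fair coins, independent of each other and of $X$. Let $\mathcal S=\{1,\dots,2M\}$ and
$$\pi_s=\mu_s(\cdot,1)=\tfrac12+\tfrac14(-1)^s,\qquad \mu_s(\cdot,0)=\tfrac12,$$
so that $b_1=b_2=0$.

**Proposition 1.** *In this example, with independent uniform seeds, there are absolute constants $c,C>0$ such that*
$$\mathrm{pr}\big(|\hat\psi-\psi|\ge c/V-Cn^{-1/2}\big)\ge c$$
*for each of the following estimators:*

1. *held-out AIPW with each nuisance averaged over $V$ seeds, whether the two batches are identical or independent;*
2. *cross-bagged AIPW (Williams & Schuler, 2026), given any $V$ bags that leave each observation out at least once.*

These estimators therefore fail to be root-$n$ consistent when $V=o(n^{1/2})$. With $V=n^{2/5}$, for instance, they fail while the seed-adjusted estimator is efficient.

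All of these comparisons concern worst-case orders, and averaging may need fewer fits for a particular algorithm. We count fits only; the ridge step takes a further $O(nV^2)$ arithmetic operations. We have not optimized constants or studied finite-sample performance by simulation.

## Appendix. Proofs

Constants $c,C>0$ depend only on $\kappa$, or on $g$ and $p$ in Theorem 3, unless stated otherwise. We write $T\lesssim_p t$ if for every $\gamma$ there is a constant $C_\gamma$, with the same dependence, such that $\mathrm{pr}(|T|>C_\gamma t)\le\gamma$. Such bounds can be added and multiplied. By the conditional Markov inequality, $E(T^2\mid\mathcal G)\lesssim_p t^2$ implies $T\lesssim_p t$.

### Lemma 1

*Proof.* Let $d_0$ be a further independent difference, with normalization $f_0$. Both $\bar\xi$ and $d_0$ are centred and independent of $Q$, and the covariance of $d_0$ is $2V$ times that of $\bar\xi$. Since $\|Qf_0\|\le1$,
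$$\begin{aligned}2V\,E\langle h,Q\bar\xi\rangle^2&=E\{(\|d_0\|^2+\tau^2)\langle h,Qf_0\rangle^2\}\\&\le(R^2+\tau^2)E\langle h,Qf_0\rangle^2+\|h\|^2E(\|d_0\|^2-R^2)_+.\end{aligned}$$
Put $Q_+=(Q^{-1}+f_0\otimes f_0)^{-1}$. The Sherman–Morrison identity gives $Qf_0=(1+\langle f_0,Qf_0\rangle)Q_+f_0$, and the scalar factor lies in $[1,2]$. The operator $Q_+$ is a symmetric function of the exchangeable vectors $f_0,\dots,f_V$. Therefore
$$E\langle h,Qf_0\rangle^2\le\frac4{V+1}E\sum_{j=0}^V\langle Q_+h,f_j\rangle^2\le\frac4{V+1}E\langle h,(Q_+-Q_+^2)h\rangle\le\frac{\|h\|^2}{V+1}.$$
The second inequality uses $\sum_{j=0}^Vf_j\otimes f_j\preceq Q_+^{-1}-I$, and the third uses $t-t^2\le1/4$. ∎

### Theorem 1

*Proof.* Put $u=\bar\alpha-\alpha$ and $v=\bar\mu-\mu$, so that $\|u\|\lesssim_pe_1$ and $\|v\|\lesssim_pe_2$. We use throughout that $|F_j|\le C$, $P(mh)=P(\alpha h)$ and $\|mh\|\le C\|h\|$.

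*Step 1: an exact decomposition.* Condition on the seeds. Let $D$ and $\hat D$ be diagonal matrices with entries $D_j=PF_j^2+\tau^2$ and $\hat D_j=P_nF_j^2+\tau^2$. Define
$$\Gamma=PFF^{\mathrm T}+D,\quad\hat\Gamma=P_nFF^{\mathrm T}+\hat D,\quad\theta=-\Gamma^{-1}P(Fu),\quad\beta=-\Gamma^{-1}P(Fv).$$
Let $Q=(I+\sum_jD_j^{-1}F_j\otimes F_j)^{-1}$ on $L_2(P)$. The Woodbury identity gives $Qu=u+\theta^{\mathrm T}F$ and $Qv=v+\beta^{\mathrm T}F$. Moreover,
$$\|\beta^{\mathrm T}F\|^2+\sum_jD_j\beta_j^2=\beta^{\mathrm T}\Gamma\beta=\langle v,(I-Q)v\rangle\le\|v\|^2, \tag{4}$$
and the same holds for $(\theta,u)$.

Let $\hat p=P_n(mF-\bar\alpha F)$ and $\hat q=P_n\{F(Y-\bar\mu)\}$, whose means are $\Gamma\theta$ and $\Gamma\beta$. Since $\hat\beta=\hat\Gamma^{-1}\hat q$, we have $\hat\psi=P_n\phi(\bar\alpha,\bar\mu)+\hat p^{\mathrm T}\hat\Gamma^{-1}\hat q$. Now
$$\hat p^{\mathrm T}\hat\Gamma^{-1}\hat q=\theta^{\mathrm T}\hat q+\hat p^{\mathrm T}\beta-\theta^{\mathrm T}\hat\Gamma\beta+T,\qquad T=(\hat p-\hat\Gamma\theta)^{\mathrm T}\hat\Gamma^{-1}(\hat q-\hat\Gamma\beta).$$
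Hence $\hat\psi=P_n\phi(\alpha+Qu,\mu+Qv)-\theta^{\mathrm T}\hat D\beta+T$. Equivalently, $\hat\psi-\psi_n^*=P_nS+T$, where
$$S=m(Qv)-\alpha\,Qv+(Qu)(Y-\mu)-(Qu)(Qv)-\sum_j\theta_j\beta_j(F_j^2+\tau^2).$$
Because $P(F\,Qv)=-D\beta$,
$$PS=-\langle Qu,Qv\rangle-\theta^{\mathrm T}D\beta=-\langle u,Qv\rangle.$$

*Step 2: the mean of $S$.* Write $v=v_0+\bar\zeta$ and $u=u_0+\bar\xi+\rho$, where
$$v_0=\mu^\infty-\mu,\quad\bar\zeta=\bar\mu-\mu^\infty,\quad u_0=\Lambda(\pi^\infty)-\Lambda(\pi),\quad\bar\xi=\Lambda'(\pi^\circ)(\bar\pi-\pi^\infty).$$
Taylor's theorem gives $|\rho|\le C\{(\bar\pi-\pi^\infty)^2+(\pi^\circ-\pi^\infty)^2\}$. An average of $V$ independent centred variables, each bounded by one and with variance $\sigma^2$, has fourth moment at most
$$3\sigma^4/V^2+\sigma^2/V^3\le4\sigma^2/V^2. \tag{5}$$
Applying (5) pointwise and integrating shows that $\|\rho\|\lesssim_p\nu_1/V$. Now decompose
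$$\langle u,Qv\rangle=\langle u,Q\bar\zeta\rangle+\langle v_0,Q\bar\xi\rangle+\langle u_0+\rho,Qv_0\rangle.$$

For the first term, condition on all the propensity seeds. Apply Lemma 1 with $h=u$, $R=2\nu_2$, and $B$ the contribution of the propensity contrasts. This term is $\lesssim_pe_1(\nu_2+\tau)/V$.

For the second, condition on $\pi^\circ$ and the outcome contrasts. Apply Lemma 1 to $\Lambda'(\pi^\circ)(\pi_s-\pi^\infty)$, with $h=v_0$ and $R=C\nu_1$. This term is $\lesssim_pb_2(\nu_1+\tau)/V$.

The third is $\lesssim_p(b_1+\nu_1/V)b_2$, because $Q$ is a contraction. As $\tau/V=n^{-1/2}$,
$$PS\lesssim_p\Delta(V)+(e_1+e_2)n^{-1/2}.$$

*Step 3: the fluctuation of $P_nS$.* The first three terms of $S$ have norm at most $C(\|u\|+\|v\|)$. By (4), $\sum_j\beta_j^2\le\|v\|^2/\tau^2$, so $\sup|Qv|\le C(1+V^{1/2}\|v\|/\tau)$. Thus
$$\|(Qu)(Qv)\|\le C\|u\|(1+V^{1/2}\|v\|/\tau).$$
By (4) and the Cauchy–Schwarz inequality,
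$$\Big\|\sum_j\theta_j\beta_jF_j^2\Big\|\le C\sum_jD_j^{1/2}|\theta_j||\beta_j|\le C\|u\|\|v\|/\tau.$$
The remaining part of $S$ is constant given the seeds. Therefore
$$(P_n-P)S\lesssim_p(e_1+e_2)n^{-1/2}+e_1e_2V^{-1/2},$$
and $e_1e_2V^{-1/2}\le\Delta(V)$ by (2).

*Step 4: the term $T$.* Let $K\ge2$. The event $\hat D_j<D_j/K$ is empty unless $D_j>K\tau^2$. In that case Chebyshev's inequality bounds its probability, given the seeds, by $C\,PF_j^2/(nD_j^2)\le C/(KV^2)$. By a union bound, $\hat\Gamma\succeq\hat D\succeq D/K$ with probability at least $1-C/K$. On this event,
$$T^2\le K^2\sum_j\frac{(\hat p-\hat\Gamma\theta)_j^2}{D_j}\ \sum_j\frac{(\hat q-\hat\Gamma\beta)_j^2}{D_j}.$$
We have
$$(\hat q-\hat\Gamma\beta)_j=(P_n-P)\{F_j(Y-\bar\mu)-F_j\beta^{\mathrm T}F-\beta_jF_j^2\}.$$
By (4), its conditional second moment is at most $C(D_j+\|v\|^2)/n$. The second sum therefore has conditional mean at most
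$$CVn^{-1}(1+\|v\|^2/\tau^2)=C(V/n+\|v\|^2/V).$$
The first sum obeys the same bound with $u$ in place of $v$, since $\|mF_j-\bar\alpha F_j\|\le C\|F_j\|$. Hence
$$T\lesssim_pV/n+(e_1+e_2)n^{-1/2}+e_1e_2/V.$$
Adding the bounds of Steps 2–4 proves the theorem. ∎

### Theorem 2

The lower bound hides a random sign behind each seed. Unqueried signs are the classical device for Monte Carlo lower bounds (Bakhvalov, 1959). Here they must also be hidden from the data. To achieve this we relabel the covariates at random and let their distribution vary with the propensity score, as in Robins et al. (2009).

For each $\omega\in\{-1,1\}^r$, suppose we are given a law for $(U,O)$, where $U\in\{-1,1\}^r$ and $O$ is a response. Assume that
$$\text{for every }J\subseteq[r],\text{ the law of }(U_J,O)\text{ depends on }\omega\text{ only through }\omega_J. \tag{6}$$
Let $K=200n^2$, and let $T$ be uniform on $[K]$ and independent of $(U,O)$. For a bijection $\sigma$ from $[K]\times\{-1,1\}^r$ to $\mathcal X=[2^rK]$, put $X=\sigma(T,U)$. Define $\chi_j$ on $\mathcal X$ by $\chi_j\{\sigma(t,u)\}=u_j$. To *open* index $j$ is to learn $\omega_j$ and the whole function $\chi_j$.

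**Lemma 2.** *Assume (6). Suppose that $\psi_\omega$ is a monotone function of the number of positive entries of $\omega$, with steps of size at least $\lambda>0$. If a procedure sees $2n$ copies of $(X,O)$ and adaptively opens at most $N<r$ indices, then for some $(\omega,\sigma)$,*
$$\mathrm{pr}\{|\hat\psi-\psi_\omega|>\lambda(r-N)^{1/2}/8\}\ge0.49.$$

*Proof.* Draw $\omega$ and $\sigma$ independently and uniformly. Condition on the event that $T_1,\dots,T_{2n}$ are distinct. This event has probability at least $0.99$ and is independent of $\omega$, $\sigma$ and the $(U_i,O_i)$.

Fix $J$, and let $\mathcal G_J$ be generated by the data, the procedure's own randomness and $(\omega_j,\chi_j)_{j\in J}$. Given $\omega$ and all $(T_i,U_i,O_i)$, the $X_i$ are uniformly chosen distinct points. Given these also, $\chi_J$ is uniform among the maps $\mathcal X\to\{-1,1\}^J$ that take all values equally often and send each $X_i$ to $U_{i,J}$. The conditional law of $(X_1,\dots,X_{2n},\chi_J)$ thus depends only on the $U_{i,J}$. By (6), $\omega_{J^c}$ is independent of $\mathcal G_J$.

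The event that exactly the indices in $J$ are opened belongs to $\mathcal G_J$: run the procedure until it stops or requests an index outside $J$. On this event $\hat\psi$ is $\mathcal G_J$-measurable. Given $\mathcal G_J$, the number of positive unopened signs is binomial with $k=r-|J|\ge r-N$ trials and success probability $1/2$. Its atoms have mass at most $\min(1/2,k^{-1/2})$.

An interval of radius $\lambda k^{1/2}/8$ contains at most one possible value of $\psi_\omega$ if $k<16$, and at most $k^{1/2}/4+1$ values otherwise. In both cases its conditional probability is at most $1/2$. Summing over $J$, the error event has probability at least $0.99/2$ on average over $(\omega,\sigma)$. ∎

*Proof of Theorem 2.* For the upper bound, apply Theorem 1 with $V=\min(\lfloor N/7\rfloor,\lceil n^{1/2}\rceil)$ and $\gamma=0.04$. Then $r_n\le C\{n^{-1/2}+\Delta(N)\}$. Also $|\psi_n^*-\psi|\le Cn^{-1/2}$ with probability at least $0.95$.

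For the lower bound it suffices to obtain each nonzero term separately. For $n^{-1/2}$, let $X$ be binary, let $A$ be an independent fair coin and let $Y=AX$. Let the algorithm return the true nuisances, which do not depend on the law of $X$. Then $\psi=\mathrm{pr}(X=1)$, and the usual two-point bound for a Bernoulli mean applies.

For the other terms, let $r$ be odd and write $\bar u=r^{-1}\sum_ju_j$. For $l=1,2$, let $q_l$ have one of two forms:
$$q_l(u)=\nu_l\bar u/4\quad\text{(noisy)},\qquad q_l(u)=b_l\,\mathrm{sign}(\bar u)/4\quad\text{(biased)}.$$
Write $\omega u$ for the coordinatewise product, and $E_0$ for expectation under uniform $U$. Let $O=(A,Y)$, with $Y$ binary and
$$\pi=\tfrac12+q_1(\omega U),\quad\mu(\cdot,1)=\tfrac12+q_2(U),\quad\mu(\cdot,0)=\tfrac12,\quad\mathrm{pr}(U=u)=\frac{2^{-r}c_0}{1/2+q_1(\omega u)}.$$
The normalizing constant $c_0\in[1/4,3/4]$ does not depend on $\omega$.

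Let $\mathcal S=[r]$. On any dataset, seed $j$ returns $1/2$ for the control regression and for each biased nuisance. For noisy nuisances it returns
$$\pi_j=\tfrac12+\nu_1\omega_j\chi_j/4,\qquad\mu_j(\cdot,1)=\tfrac12+\nu_2\chi_j/4.$$
Then (1) holds surely, and a fit reveals no more than opening one index.

To check (6), note that $\mathrm{pr}(U=u,A=1,Y=y)$ does not involve $\omega$, while $\mathrm{pr}(U=u,A=0,Y=y)$ is a fixed function of $\omega u$. Summing over $u_{J^c}$ removes $\omega_{J^c}$.

The target is
$$\psi_\omega=c_0E_0\Big\{\frac{q_2(U)}{1/2+q_1(\omega U)}\Big\},$$
which is invariant under permutations of $\omega$. Put $\partial q(u)=q(1,u_2,\dots,u_r)-q(-1,u_2,\dots,u_r)$, which is nonnegative for both forms. Let $\pi_\pm$ be the propensity score when the first argument of $q_1$ is set to $\pm1$. Averaging over $U_1$ shows that changing $\omega_1$ from $-1$ to $1$ lowers $\psi_\omega$ by
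$$\frac{c_0}2E_0\Big\{\frac{\partial q_1(\omega U)\,\partial q_2(U)}{\pi_+\pi_-}\Big\}\ge\frac18E_0\{\partial q_1(\omega U)\,\partial q_2(U)\}.$$
For a noisy nuisance, $\partial q_l$ is the constant $\nu_l/(2r)$. For a biased one, it equals $b_l/2$ when the other $r-1$ coordinates sum to zero, and vanishes otherwise. That event has probability at least $(2r)^{-1/2}$.

Take $r=2N+1$. The three choices with at least one noisy nuisance have steps at least $c\nu_1\nu_2N^{-2}$, $cb_1\nu_2N^{-3/2}$ and $cb_2\nu_1N^{-3/2}$. Lemma 2 gives the lower bounds $c\nu_1\nu_2N^{-3/2}$, $cb_1\nu_2/N$ and $cb_2\nu_1/N$.

Finally, take $r=1$ with both nuisances biased. The fits are constant and open no index, so Lemma 2 with $N=0$ gives $cb_1b_2$. ∎

### Corollary 1

*Proof.* If $N_n/n^{1/3}\to\infty$, the stated $V$ gives $e_1+e_2\to0$ and $r_n=o(n^{-1/2})$. Theorem 1, applied to each half, gives (3). The score $\phi(\bar\alpha,\bar\mu)$ is bounded, and its $L_2(P)$ distance from $\phi(\alpha,\mu)$ is $O_p(e_1+e_2)$. This proves variance consistency.

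Conversely, suppose that $N_n\le Kn^{1/3}$ along a subsequence, and enlarge the budget to $N=\lceil Kn^{1/3}\rceil$. Use the instances above with two noisy nuisances, and put $\phi_0=2(2A-1)(Y-1/2)$. In all of them, $P\phi_0=2c_0E_0q_2=0$ and $\|\phi(\alpha,\mu)-\phi_0\|\le CN^{-1/2}$. Hence, with $P_{2n}$ the full-sample average,
$$\psi_{2n}^*=\psi+P_{2n}\phi_0+o_p(n^{-1/2}).$$
If (3) held, $\hat\psi-P_{2n}\phi_0$ would estimate $\psi$ with error $o_p(n^{-1/2})$. But this is itself a procedure with budget $N$. By Lemma 2, on some sequence of these instances its error exceeds $cN^{-3/2}\asymp n^{-1/2}$ with probability at least $0.49$, a contradiction.

The last assertion follows from the same instances with $N=N_n$, since then $n^{1/2}N_n^{-3/2}\to\infty$. ∎

### Corollary 2

*Proof.* Let $a_n=(r_nh_n)^{1/2}$. By Theorem 1, one run misses $\psi_{2n}^*$ by more than $a_n$ with probability tending to zero. The median misses only if at least half of the runs do. By Markov's inequality this is at most twice as likely, so $\check\psi$ satisfies (3).

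Markov's inequality also shows that, for datasets of probability tending to one, the conditional probability of a miss in one run is at most $1/4$. On these datasets, Hoeffding's inequality puts the median within $a_n$ of $\psi_{2n}^*$ with probability at least $1-e^{-L/8}\ge1-\delta/2$.

It remains to show that $\psi_{2n}^*$ is unlikely to lie within $a_n$ of a rounding boundary. By the Berry–Esseen theorem, each interval of length $2a_n$ has probability at most $C(a_nn^{1/2}+n^{-1/2})$, where $C$ now also depends on the lower bound for the variance. Chebyshev's inequality then bounds the total probability, for any $K>0$, by
$$C/K^2+C(Kn^{-1/2}/h_n+1)(a_nn^{1/2}+n^{-1/2}).$$
The second term tends to zero, because $1/n\le r_n=o(h_n)$ and $a_n=o(h_n)$. Letting $K\to\infty$ completes the proof. ∎

### Theorem 3

*Proof.* *The estimator.* Identify functions with their values on the held-out sample, with inner product $\langle h,k\rangle_n=P_n(h^{\mathrm T}k)$. Let $\eta_0,\eta_1,\eta_2$ be independent averages of $V$ fits, and put $H=\nabla^2g(\eta_0)$. From fresh pairs of seeds form $V$ contrasts $\eta_s-\eta_{s'}$ and $V$ contrasts $H(\eta_s-\eta_{s'})$. Call them $F_1,\dots,F_{2V}$. With $\tau=Vn^{-1/2}$, define
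$$Q=\Big(I+\sum_j\frac{F_j\otimes F_j}{\|F_j\|_n^2+\tau^2}\Big)^{-1},\qquad\tilde\eta=\eta_2+(I-Q)(Y-\eta_2),$$
$$\hat\psi=P_n\{g(\eta_1)+\nabla g(\eta_1)^{\mathrm T}(Y-\eta_1)\}+\tfrac12\langle H(Y-\eta_1),\tilde\eta-\eta_1\rangle_n.$$

*Upper bound.* Put $\varepsilon=Y-\eta$, $v_l=\eta_l-\eta$ and $e=b+\nu V^{-1/2}$. Since $\tilde\eta-\eta_1=Qv_2-v_1+(I-Q)\varepsilon$,
$$\hat\psi-\psi_n^*=P_n\rho+\langle k,\varepsilon\rangle_n+\tfrac12\langle H\varepsilon,(I-Q)\varepsilon\rangle_n-\tfrac12\langle Hv_1,Qv_2\rangle_n, \tag{7}$$
where
$$\begin{aligned}\rho&=g(\eta_1)-\nabla g(\eta_1)^{\mathrm T}v_1-g(\eta)+\tfrac12v_1^{\mathrm T}Hv_1,\\k&=\nabla g(\eta_1)-\nabla g(\eta)+\tfrac12H(Qv_2-v_1)-\tfrac12(I-Q)Hv_1.\end{aligned}$$

Taylor's theorem gives $|\rho|\le C(|v_0|^3+|v_1|^3)$. The average in (5) has second moment $\sigma^2/V$, so its third absolute moment is at most $2\sigma^2V^{-3/2}$ by the Cauchy–Schwarz inequality. Since also $P|\eta^\infty-\eta|^3\le Cb^2$, we obtain $P_n\rho\lesssim_pb^2+\nu^2V^{-3/2}$.

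Given the covariates and seeds, the $\varepsilon_i$ are independent, centred and bounded. Thus $\langle h,\varepsilon\rangle_n$ has second moment at most $C\|h\|_n^2/n$ for each fixed $h$. As $\|k\|_n\lesssim_pe$, the second term of (7) is $\lesssim_pen^{-1/2}$.

Let $\Pi$ project onto the span of the contrasts. The third term is at most $\|\Pi H\varepsilon\|_n\|\Pi\varepsilon\|_n$ in absolute value. Summing the preceding moment bound over an orthonormal basis of this span shows that it is $\lesssim_pV/n$.

For the last term, put $v_\infty=\eta^\infty-\eta$ and write
$$\langle Hv_1,Qv_2\rangle_n=\langle Hv_1,Q(\eta_2-\eta^\infty)\rangle_n+\langle v_\infty,QH(\eta_1-\eta^\infty)\rangle_n+\langle Hv_\infty,Qv_\infty\rangle_n.$$
The third piece is $\lesssim_pb^2$. The first two vanish almost surely if $\nu=0$. Otherwise, each $d=\eta_s-\eta_{s'}$ has $\|d\|^2\le4\nu^2$, and the inequality $(x-a)_+\le x^2/(4a)$ gives
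$$E(\|d\|_n^2-8\nu^2)_+\le\frac{\mathrm{var}(\|d\|_n^2)}{16\nu^2}\le\frac p{4n}.$$
Apply Lemma 1 to each of the first two pieces with $R=C\nu$. In each case, condition on the covariates, on $H$, on the left argument of the inner product and on the other family of contrasts. Both pieces are then $\lesssim_pe(\nu/V+n^{-1/2})$. Since $b\nu/V\le b^2+\nu^2/V^2$, this proves the stated bound. The minimax upper bound follows as in Theorem 2.

*Lower bound.* At the cost of constants, assume $b,\nu\le1$. Since $g$ is not affine, there are an interior point $y_0$ and a vector $w$, with $|w|\le1/2$, such that $G(t)=g(y_0+tw)$ is defined on $[-1,1]$ and $|G''|\ge c$ there.

Let $U$ be uniform, and let $Y=y_0+Sw$, where $S\in\{-1,1\}$ has
$$E(S\mid U)=\frac\nu r\sum_{j:\,\omega_j=1}U_j.$$
This expression is linear in $U$, so (6) holds with $O=Y$. Let seed $j$ return $y_0+\nu\chi_jw$ if $\omega_j=1$, and $y_0$ otherwise. Then $\eta^\infty=\eta$ and $\|\eta_j-\eta^\infty\|\le\nu$.

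The target depends only on the number of positive signs. Adding one changes it by
$$E\{\tfrac12G(\Theta+\nu/r)+\tfrac12G(\Theta-\nu/r)-G(\Theta)\},$$
where $\Theta$ is the contribution of the other coordinates. This change has a fixed sign and size at least $c\nu^2/(2r^2)$. Lemma 2 with $r=2N+1$ gives the lower bound $c\nu^2N^{-3/2}$.

For $b^2$, take $r=1$, replace $\nu$ by $b$, and let the algorithm always return $y_0$, so that no index is opened. For $n^{-1/2}$, let $X$ be binary and let $Y=\eta(X)$ take two fixed values at which $g$ differs. If the algorithm returns $\eta$, the problem is again that of estimating a Bernoulli mean. ∎

### Proposition 1

*Proof.* Let $1/2+x_i$ and $1/2+y_i$ be the averaged propensity score and treated regression used for observation $i$. They depend only on the seeds and bags. Given these, $\hat\psi-\psi$ has variance at most $C/n$, and its mean is the average over $i$ of $x_iy_i/(1/2+x_i)$.

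Each $x_i$ is an average of at most $V$ independent variables $\pm1/4$. Hence $Ex_i^2\ge1/(16V)$ and $Ex_i^4\le3(Ex_i^2)^2$.

With shared seeds, as in cross-bagging, $x_i=y_i$, and the conditional mean is at least the average $S$ of the $x_i^2$. Minkowski's inequality gives $ES^2\le3(ES)^2$. The Paley–Zygmund inequality then gives $\mathrm{pr}\{S\ge1/(32V)\}\ge1/12$.

With independent batches, $x_i=x$ and $y_i=y$ are independent. The same inequality gives $|xy|\ge1/(32V)$ with probability at least $1/144$. In both cases, the conditional Chebyshev inequality completes the proof. ∎

### Distance from the fits to the true nuisances

Consider the instances of Theorem 2 with two noisy nuisances and $r=2N+1$. After $N$ fits, every fitted value is a function of $(U_J,A)$ for some $J$ with $|J|\le N$. The law of $(U,A)$ has density bounded away from zero with respect to the uniform law. Every function $h$ of $(U_J,A)$ therefore satisfies
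$$\|h-\mu\|^2\ge c\,E_0\{q_2-E_0(q_2\mid U_J)\}^2=\frac{c\,\nu_2^2(r-|J|)}{16r^2}\ge\frac{c'\nu_2^2}N.$$
The same argument applies to $\pi$. The product of the two distances is thus at least of order $\nu_1\nu_2/N$, so the rate in Theorem 1 cannot be obtained from a bound on that product.
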